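\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\z}{\bm{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathrm{NN}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Universality of GFINNs: A Short Proof by Principal Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Zhang, Shin and Karniadakis for the Poisson and friction matrices of GENERIC formalism informed neural networks (GFINNs). The function that the network has to learn turns out to be a principal submatrix of the target, divided by the square of one component of a gradient. This follows from a single identity, with no spectral decomposition, rank argument or exterior algebra. The proof covers both skew-symmetric and positive semi-definite targets, and it keeps the original architecture with its triangular factors and inner dimension $d-1$. We also determine which targets can be approximated when the hypothesis on the gradient is dropped.
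\end{abstract}

\section{Introduction}

A dynamical system learned from data is more trustworthy if it respects the laws of thermodynamics. The GENERIC, or metriplectic, formalism \cite{GO,Morrison} expresses these laws as algebraic conditions on two matrices and two gradients. There are two common ways to make a neural network respect them. Violations can be penalized during training \cite{SPNN}, or they can be excluded by the architecture \cite{GNODE,ZSK,NMS}. The second way raises a question of approximation theory, since an architecture that excludes all unphysical systems might exclude physical ones as well.

Zhang, Shin and Karniadakis \cite{ZSK} answered this question for their GENERIC formalism informed neural networks (GFINNs), and later methods rely on the answer \cite{tLaSDI,WGFINN}. A GFINN models a matrix $A$ that annihilates a gradient $\nabla G$ by a product $Q^\top BQ$. Here $Q$ is linear in $\nabla G$, and $B$ is built from a triangular network. Their main result \cite[Theorem 2]{ZSK} says that these products approximate every continuous target of the right symmetry, provided one component of $\nabla G$ never vanishes. The proof shows that the rows of $Q$ are independent, identifies their span by counting dimensions, puts $A$ in spectral normal form, and solves for a change of basis. The continuity of the resulting middle factor is asserted, and the positive semi-definite case is left to the reader.

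Our goal is to replace these steps by a formula. If $\partial_dG$ is the nonvanishing component, then the middle factor is
\[
 B=\frac{(A_{ij})_{i,j<d}}{(\partial_dG)^2}.
\]
It visibly inherits continuity, skew-symmetry and positivity from $A$, and it remains only to approximate a triangular factor of it. The complete argument consists of Lemma~\ref{lem:tri} and the proof of Theorem~\ref{thm:main}.

Three earlier works are close to ours. Gruber, Gunzburger, Ju and Wang \cite[Proposition 3.1]{GGJW} divide by a nonvanishing gradient component to represent the two matrices by state-dependent tensors, using an eigendecomposition for the friction matrix. Benvenuti and Pagliantini \cite[Section 2]{BP} enforce degeneracy in reduced models by multiplying on both sides by an oblique projection. The closest approximation theorem is that of Gruber, Lee, Lim, Park and Trask \cite[Theorem 3.4 and Proposition 3.7]{NMS}. By way of exterior algebra, they write the two matrices as $PXP$ and $PYDY^\top P$, where $P$ is the orthogonal projection onto $(\nabla G)^\perp$, and they approximate the factors. Their theorem concerns a different architecture. To transfer it to GFINNs one would still have to express $P$ through $Q$ and restore triangularity. Our proof performs just these two steps, directly on $A$.

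The idea that a projection along $\nabla G$ leaves $A$ unchanged is therefore not new. Nor are the skew-symmetric matrices we use, which are those of \cite{ZSK}, or the standard device of shifting a matrix before taking its Cholesky factor. Our observation is that $Q$ is already such a projection, up to a scalar factor and a zero row, so that no change of basis has to be found.

Section~\ref{sec:setup} fixes the notation and states the textbook facts we use. Section~\ref{sec:main} contains the proof and two extensions, and Section~\ref{sec:examples} gives examples. Appendix~\ref{app:case1} treats the companion statement \cite[Theorem 1]{ZSK} on learning $G$ from $A$, which needs an additional hypothesis.

\section{Problem Setup}\label{sec:setup}

Throughout, $\Omega\subset\R^d$ is compact, and uniform convergence refers to $\Omega$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_d$ for the standard basis. We take $d\ge2$, since for $d=1$ the hypotheses of Theorem~\ref{thm:main} force $A=0$.

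\subsection{The GENERIC formalism}

A GENERIC system with energy $E$ and entropy $S$ has the form
\begin{equation}\label{eq:generic}
 \dot{\z}=L\nabla E+M\nabla S,\qquad L\nabla S=M\nabla E=0,
\end{equation}
where $L(\z)$ is skew-symmetric and $M(\z)$ is symmetric positive semi-definite. We call a square matrix-valued function on $\Omega$ \emph{admissible} if it is continuous and is either skew-symmetric everywhere (type $L$) or symmetric positive semi-definite everywhere (type $M$). As in \cite{ZSK}, the pair $(A,G)$ stands for $(L,S)$ or $(M,E)$.

\subsection{Neural networks and triangular factors}

We use feed-forward networks with a continuous, nonpolynomial activation function. A \emph{triangular network} is one whose outputs fill the entries of a square matrix on and above the diagonal, the other entries being zero. The main proof uses two classical facts.

\begin{itemize}
\item[(U)] Every continuous map $\Omega\to\R^m$ is a uniform limit of networks with one hidden layer \cite[Theorem 3.1]{Pinkus}.
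\item[(C)] Every symmetric positive definite matrix $C$ equals $T^\top T$ for a unique upper triangular $T$ with positive diagonal \cite[Theorem 23.1]{TB}. This Cholesky factor is continuous in $C$, because its rows are given successively by
\[
 T_{ii}=\Big(C_{ii}-\sum_{k<i}T_{ki}^2\Big)^{1/2},\qquad
 T_{ij}=\frac{1}{T_{ii}}\Big(C_{ij}-\sum_{k<i}T_{ki}T_{kj}\Big)\quad(j>i).
\]
\end{itemize}
When $G$ is also learned, we need the differentiable version of (U).
\begin{itemize}
\item[(U$'$)] If the activation is also $C^1$, and $h$ is $C^1$ near a compact subset of $\R^n$, then there are networks $f_k$ with $f_k\to h$ and $\nabla f_k\to\nabla h$ uniformly on that subset \cite[Theorem 4.1]{Pinkus}.
\end{itemize}
The results of \cite{Pinkus} are stated for scalar functions on the whole space. We apply them to each component, after a Tietze extension for (U) and after multiplication by a cutoff for (U$'$).

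\section{Universality of GENERIC Formalism Informed Neural Networks}\label{sec:main}

We first recall the model of \cite{ZSK}. Choose constant skew-symmetric matrices $S_1,\dots,S_K\in\R^{d\times d}$, and let $Q_G(\z)$ be the $K\times d$ matrix with rows $(S_j\nabla G(\z))^\top$. Given a $K\times K$ triangular network $T_\NN$, set
\begin{equation}\label{eq:model}
 A_\NN=Q_G^\top\,\Phi(T_\NN)\,Q_G,\qquad
 \Phi(T)=\begin{cases}T^\top-T&\text{for type }L,\\ T^\top T&\text{for type }M.\end{cases}
\end{equation}
Then $A_\NN$ has the chosen type. It also satisfies $A_\NN\nabla G=0$, since $y^\top S_jy=0$ for every vector $y$. Lower triangular networks give the same models, as one sees by reversing the order of the $S_j$.

We keep the case labels of \cite{ZSK}. In Case 2a the function $G$ is given, and in Case 2b it is replaced by a network. Case 1, in which $A$ is given, is the subject of Appendix~\ref{app:case1}.

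\subsection{Case 2a: $E$ and $S$ are known}

\begin{lemma}\label{lem:tri}
Every admissible $B$ is a uniform limit of functions $\Phi(T_\NN)$, where the $T_\NN$ are triangular networks of the same size as $B$.
\end{lemma}

\begin{proof}
If $T$ is continuous and upper triangular, then $\Phi(T)$ is such a limit, by (U) and the uniform continuity of $\Phi$ on bounded sets. For type $L$, we have $B=\Phi(T)$ with $T_{ij}=-B_{ij}$ for $i\le j$. For type $M$ and $\delta>0$, (C) gives $B+\delta I=\Phi(T)$ with $T$ continuous, and we let $\delta\to0$.
\end{proof}

The following is \cite[Theorem 2]{ZSK}, with the value of $K$ that is used in its original proof.

\begin{theorem}\label{thm:main}
Let $\nabla G$ be continuous on $\Omega$, with one component that vanishes nowhere. Let $A$ be admissible with $A\nabla G=0$. For every $\epsilon>0$ there is a model \eqref{eq:model} with $K=d-1$ such that
\[
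 \sup_\Omega\|A-A_\NN\|<\epsilon\qquad\text{and}\qquad A_\NN\nabla G=0\ \text{ on }\Omega .
\]
\end{theorem}

\begin{proof}
Write $g=\nabla G$ and number the coordinates so that $g_d$ vanishes nowhere. Take $S_j=e_je_d^\top-e_de_j^\top$ for $j<d$, and put $Q=Q_G$. Then $(Qx)_j=g_dx_j-x_dg_j$, that is,
\begin{equation}\label{eq:key}
 \begin{pmatrix}Qx\\0\end{pmatrix}=g_d\,x-x_d\,g\qquad(x\in\R^d).
\end{equation}
Since $Ag=0$ and $A^\top=\pm A$, the form $x^\top Ay$ is unchanged when multiples of $g$ are added to $x$ and $y$. With $\hat A=(A_{ij})_{i,j<d}$, identity \eqref{eq:key} therefore gives $(Qx)^\top\hat A\,(Qy)=g_d^2\,x^\top Ay$ for all $x,y$. Hence
\begin{equation}\label{eq:factor}
 A=Q^\top BQ,\qquad B=\hat A/g_d^2 .
\end{equation}
As a principal submatrix of $A$ divided by a positive continuous function, $B$ is admissible of the same type as $A$. Finally,
\[
 \|A-A_\NN\|\le\|Q\|^2\,\|B-\Phi(T_\NN)\|,
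\]
and $Q$ is bounded, so Lemma~\ref{lem:tri} makes the right side uniformly as small as we wish. Taking $x=g$ in \eqref{eq:key} gives $Qg=0$, so $A_\NN g=0$.
\end{proof}

The rank of $A$ plays no role in the proof and may vary from point to point. The value $K=d-1$ cannot be lowered in general: the target $\|g\|^2I-gg^\top$ has rank $d-1$, whereas a limit of models with a given $K$ has rank at most $K$.

If a larger $K$ is allowed, the same method removes the hypothesis on $\nabla G$. In particular, the next result covers every gradient without zeros, even if each of its components vanishes somewhere.

\begin{proposition}\label{prop:closure}
Let $\nabla G$ be continuous on $\Omega$, and let $A$ be admissible with $A\nabla G=0$. Then $A$ is a uniform limit of models \eqref{eq:model} if and only if $A$ vanishes wherever $\nabla G$ does. In that case $K=d(d-1)/2$ suffices.
\end{proposition}

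\begin{proof}
Every model vanishes at the zeros of $g=\nabla G$, which proves necessity. For sufficiency, form $Q=Q_G$ from all the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. Lagrange's identity
\[
 \|Qx\|^2=\sum_{i<j}(x_ig_j-x_jg_i)^2=\|g\|^2\|x\|^2-(g^\top x)^2
\]
says that $Q^\top Q=\|g\|^2I-gg^\top$. Thus $Q^\top QAQ^\top Q=\|g\|^4A$. For $\eta>0$, the function $B_\eta=QAQ^\top/(\|g\|^4+\eta)$ is admissible of the same type as $A$, and
\[
 \|A-Q^\top B_\eta Q\|=\frac{\eta\,\|A\|}{\|g\|^4+\eta}.
\]
As $\eta\downarrow0$, these continuous functions decrease to zero pointwise, since $A=0$ where $g=0$. By Dini's theorem the convergence is uniform. Fix a small $\eta$ and apply Lemma~\ref{lem:tri} to $B_\eta$.
\end{proof}

\subsection{Case 2b: $L$, $M$, $E$ and $S$ are all learned}

Here \eqref{eq:model} is formed with $Q_{G_\NN}$ in place of $Q_G$, for a scalar network $G_\NN$. The model involves no division by the gradient, so this substitution is easy to control.

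\begin{corollary}\label{cor:2b}
Let the activation be $C^1$, and let $G$ be $C^1$ near $\Omega$. Let $A$ be admissible with $A\nabla G=0$, and suppose that $A$ vanishes wherever $\nabla G$ does. Then $(G,\nabla G,A)$ is a uniform limit of triples $(G_\NN,\nabla G_\NN,A_\NN)$, each of which satisfies $A_\NN\nabla G_\NN=0$.
\end{corollary}

\begin{proof}
Given $\epsilon>0$, use Proposition~\ref{prop:closure} to fix the $S_j$ and $T_\NN$ so that $\sup_\Omega\|A-Q_G^\top\Phi(T_\NN)Q_G\|<\epsilon$. Let $f_k$ be the networks that (U$'$) provides for $G$. Since $Q_G$ is linear in $\nabla G$, we have $Q_{f_k}\to Q_G$ uniformly. The strict inequality therefore persists with $G_\NN=f_k$ in place of $G$ for all large $k$. The degeneracy condition holds for every model.
\end{proof}

If both $(L,S)$ and $(M,E)$ satisfy these hypotheses, it follows that the vector field in \eqref{eq:generic} is a uniform limit of fields $L_\NN\nabla E_\NN+M_\NN\nabla S_\NN$ that obey the symmetry and degeneracy conditions exactly.

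\section{Examples}\label{sec:examples}

Formula \eqref{eq:factor} lets us read off what the triangular network should learn. We do this for two of the friction matrices in \cite{ZSK}, and then show why Lemma~\ref{lem:tri} uses a shift.

\subsection{Two gas containers}

The state consists of the position and momentum of a wall, followed by the entropies of two gases. The temperatures are $\tau_1=\partial_3E>0$ and $\tau_2=\partial_4E>0$. The friction matrix is $M=\alpha vv^\top$, where $\alpha>0$ and $v=(0,0,\tau_1^{-1},-\tau_2^{-1})^\top$. Deleting the last row and column and dividing by $\tau_2^2$ gives $B=\diag(0,0,\alpha/(\tau_1\tau_2)^2)$. Only the scalar function $\sqrt\alpha/(\tau_1\tau_2)$ has to be learned.

\subsection{Langevin equation}

Here $\z=(q,p,S_e)$, $E=p^2/2+S_e$, and $M=\frac12vv^\top$ with $v=(0,1,-p)^\top$. Since $\partial_3E=1$, we obtain $B=\diag(0,\frac12)$. Although $M$ depends on the state, the constant factor $T_\NN=\diag(0,1/\sqrt2)$ represents it exactly.

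\subsection{A matrix with no continuous upper triangular factor}

The matrix
\[
 B(\z)=\begin{pmatrix}z_1^2+z_2^2&z_1\\ z_1&1\end{pmatrix}
\]
is admissible of type $M$. If $B=T^\top T$ with $T$ upper triangular, then $T_{12}^2=z_1^2/(z_1^2+z_2^2)$ for $(z_1,z_2)\ne0$, and this has no limit at the origin. So one cannot take $\delta=0$ in the proof of Lemma~\ref{lem:tri}.

\appendix
\section{Case 1: $L$ and $M$ are known}\label{app:case1}

When $A$ is given, the construction in \cite{ZSK} produces from a basis of $\ker A$ a map $\mathcal P$ into $\R^n$ whose Jacobian satisfies $A\,(\mathbf J\mathcal P)^\top=0$. The model is $G_\NN=f\circ\mathcal P$, with $f$ a network. Theorem~1 of \cite{ZSK} asserts that $\nabla G_\NN$ can approximate $\nabla G$ uniformly whenever
\begin{equation}\label{eq:case1}
 \nabla G=(\mathbf J\mathcal P)^\top\,\bm c\circ\mathcal P
\end{equation}
for some continuous $\bm c:\R^n\to\R^n$. The proof there approximates $\bm c$ by $\nabla f$. This is justified if $\bm c$ is itself a gradient, and the result then follows from the chain rule.

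\begin{proposition}
Let the activation be $C^1$, and let $\mathcal P$ be $C^1$ near $\Omega$ with $A\,(\mathbf J\mathcal P)^\top=0$ on $\Omega$. Suppose that \eqref{eq:case1} holds and that $\bm c=\nabla h$ on $\mathcal P(\Omega)$, where $h$ is $C^1$ near $\mathcal P(\Omega)$. Then $\nabla G$ is a uniform limit of gradients $\nabla(f\circ\mathcal P)$ with $f$ a network, and $A$ annihilates each of them.
\end{proposition}

\begin{proof}
We have $\nabla(f\circ\mathcal P)=(\mathbf J\mathcal P)^\top(\nabla f)\circ\mathcal P$, and $\mathbf J\mathcal P$ is bounded on $\Omega$. Apply (U$'$) to $h$ on the compact set $\mathcal P(\Omega)$.
\end{proof}

Continuity of $\bm c$ alone is not enough. Take $A=\diag(0,0,1)$ with the kernel basis $e_1,e_2$. This satisfies the assumptions of \cite{ZSK} and gives $\mathcal P(\z)=(z_1,z_2)$. Let $\Omega$ be the solid spiral ramp
\[
 \Omega=\{(r\cos\theta,\ r\sin\theta,\ \theta+s):\ 1\le r\le2,\ \ 0\le\theta\le2\pi,\ \ |s|\le1\}.
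\]
This parameterization is a diffeomorphism from $\{r>0,\ \theta\in\R,\ |s|<\pi\}$ onto its image, so $G=\theta$ is smooth near $\Omega$. It satisfies \eqref{eq:case1} with $\bm c(\xi)=(-\xi_2,\xi_1)^\top/\max\{1,\|\xi\|^2\}$. The helix $r=1$, $s=0$ in $\Omega$ has length $2\pi\sqrt2$, and its endpoints have the same image under $\mathcal P$. Hence $G-f\circ\mathcal P$ changes by $2\pi$ along it, and
\[
 \sup_\Omega\|\nabla G-\nabla(f\circ\mathcal P)\|\ge1/\sqrt2
\]
for every differentiable $f$. This does not affect Theorem~\ref{thm:main}, which is independent of Case 1.

\end{document}
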